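# Submodular Relaxations for MRFs Need Weakly Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodular relaxation of Osokin and Vetrov encodes a labeling by binary indicators, extends the energy to a submodular function of them, and relaxes the consistency constraints. We ask how tight this construction can be made by using other indicators, arbitrary submodular functions and more constraints. We prove unconditional lower bounds of the form $\exp(n^{\delta})$ on its size, where $n$ is the number of nodes. If no indicator depends essentially on almost all nodes, then a relaxation of this size cannot distinguish energies with minimum close to $0$ from energies with minimum close to $1/2$. Pattern indicators of every order satisfy this condition. For completely arbitrary indicators, a relaxation of this size misses the ground state energy of a random spin glass by a polynomial factor. The first bound extends the theorem of Kothari, Meka and Raghavendra from linear programs to a class of relaxations that in general have no small linear description.

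**Key words:** Markov random fields, MAP-inference, submodular relaxation, integrality gap, Sherali–Adams hierarchy

## 1 Introduction

Exact MAP-inference in Markov random fields (MRFs) is intractable, so many algorithms compute a lower bound on the energy along with a labeling. The bound is usually the value of a linear program (LP), such as the one solved by the clique-wise decomposition (CWD) of [1].

Osokin and Vetrov [2, 3] obtain a bound from submodular minimization. Their submodular relaxation (SMR) has one indicator for each label of each node and one for each preferred pattern. They show that it is never tighter than CWD and that it matches CWD for permuted $\mathcal P^n$ Potts potentials. The construction leaves much freedom: one can choose other indicators, add constraints, or use better submodular extensions, as in [4, 5]. The Lagrangian can be minimized with polynomially many evaluations in all these cases. How much can this freedom give?

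For linear programs the corresponding question has been answered. Chan et al. [6] showed that small LPs are no better in the worst case than the Sherali–Adams hierarchy, and Kothari et al. [7] strengthened the resulting size bounds to $\exp(n^\delta)$. Semidefinite programs are treated in [8, 9]. These results do not apply to submodular relaxations. A single submodular function, such as a matroid rank, can define a polytope that has only exponentially large LP formulations [10]. In the appendix we give an explicit submodular relaxation of size $O(n^3)$ that beats $n^{\Omega(1)}$ levels of the Sherali–Adams and Lasserre hierarchies on a natural family of energies.

In this paper we show that this extra power does not improve the worst case until the size is weakly exponential. Theorem 1 transfers every Sherali–Adams gap to all submodular relaxations whose size is exponential in the level. It allows arbitrary submodular functions and constraints, and requires only a mild locality property of the indicators. Theorem 2 drops this requirement and gives a polynomial integrality ratio on random instances. We know of no published bound of either kind. The main new ingredient is an uncrossing argument (Lemma 3). With it we prove that a randomly placed pseudo-distribution almost satisfies Jensen's inequality for Lovász extensions.

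Section 2 defines the class of relaxations. Section 3 proves the two theorems, section 4 applies the first one to specific energies, and section 5 concludes.

## 2 Submodular relaxation schemes

Consider energies $E(x)=\sum_c\phi_c(x_c)$ of labelings $x\in\mathcal K^n$, where $|\mathcal K|=K\ge2$. We identify binary vectors with sets.

**Definition 1.** *A scheme on $n$ nodes consists of*

- *an encoding $Y:\mathcal K^n\to\{0,1\}^N$, whose coordinates are called indicators;*
- *submodular functions $q_1,\dots,q_M$ on $\{0,1\}^N$;*
- *slack functions $s_1,\dots,s_M:\mathcal K^n\to[0,\infty)$.*

*Its size is $\max(N,M)$. A Lagrangian for $E$ is a function $L=\text{(affine function)}+\sum_l\alpha_lq_l$ such that*
$$E(x)=L(Y(x))+\sum_l\lambda_ls_l(x)\quad\text{for all }x,\qquad \alpha_l,\lambda_l\ge0. \tag{1}$$
*The bound of the scheme is $R(E)=\sup_L\min_{y\in\{0,1\}^N}L(y)$.*

Clearly $R(E)\le\min E$. As in [6–9], the scheme is fixed before the energy is given, while the Lagrangian may depend on the energy in any way. The functions $q_l$ need not be graph-representable or efficiently computable.

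Linear equality constraints are free in this model, because they are affine functions that vanish on the encodings. A valid submodular constraint $q(y)\le0$ contributes the function $q$ and the slack $-q(Y(x))$. SMR for potentials of bounded order is a scheme of polynomial size: take all label and pattern indicators and the functions $-y_iy_j$. The schemes with no submodular functions include all LP relaxations in the sense of [6, Theorem 2.3].

**Definition 2.** *A scheme is $\gamma$-local if every indicator agrees with a function of at most $n^{1-\gamma}$ nodes on all but an $\exp(-n^\gamma)$ fraction of the labelings.*

For large $n$, a pattern indicator $[x_c=d]$ of any order meets this condition with $\gamma=1/3$. It either involves at most $\sqrt n$ nodes or is nonzero on at most a $K^{-\sqrt n}$ fraction of the labelings. Label cost indicators are almost constant in the same sense. Definition 2 places no restriction on the functions $q_l$ and $s_l$.

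## 3 Theoretical properties

We bound $R(E)$ from above by constructing a signed measure on labelings that the scheme cannot tell from a probability distribution.

### 3.1 Signed measures

Call $q:2^V\to\mathbb R$ *normalized* if it is submodular and $q(\emptyset)=q(V)=0$. Its Lovász extension is $\hat q(v)=\int_{\mathbb R}q(\{i:v_i>\theta\})\,d\theta$. For normalized $q$ with $0\le q\le Q$ we use three standard facts [11].

- **(F1)** The function $\hat q$ is convex, positively homogeneous and unchanged by adding a constant vector. Also $0\le\hat q(v)\le2Q\|v\|_\infty$.
- **(F2)** $\hat q(v\vee w)+\hat q(v\wedge w)\le\hat q(v)+\hat q(w)$. Hence sorting several vectors coordinate-wise does not increase the sum of their values. In particular, the value at their coordinate-wise median is at most this sum.
- **(F3)** For each $v$ one can subtract a linear function from $q$ to obtain a normalized $g$ with $0\le g\le2Q$ and $\hat g(v)=0$.

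In (F3) one subtracts the greedy base $u$ for $v$. The upper bound follows from $-u(U)=u(V\setminus U)\le Q$.

For a signed measure $\omega$ on labelings write $\omega(F)=\sum_x\omega(x)F(x)$ and $\|\omega\|=\sum_x|\omega(x)|$. Define the *Jensen gap*
$$\Delta_q(\omega)=\omega(q\circ Y)-\hat q(\omega(Y)).$$
It is positively homogeneous and superadditive in $\omega$, and it is nonnegative when $\omega\ge0$. Subtracting a linear function from $q$ does not change it.

**Lemma 1.** *Consider a scheme of size at most $S\ge2$. Append the constant indicators $0$ and $1$, and let $V$ be the resulting index set, so $|V|\le S^2$. There are at most $S^5$ functions $s:\mathcal K^n\to[0,1]$ and at most $S$ normalized functions $q:2^V\to[0,S^7]$, called tests, with the following property. If $\omega$ has total mass $1$ and*
$$\omega(s)\ge-S^{-6},\qquad\Delta_q(\omega)\ge-S^{-6}\qquad\text{for all tests}, \tag{2}$$
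*then $R(E)\le(S\,\omega(E)+\max E)/(S+1)$ for every $E$.*

*Proof.* The tests $s$ are the slack functions and the functions $[i\in Y(x),\,j\notin Y(x)]$, $i,j\in V$. Discard those that vanish identically and scale the others to have maximum $1$. Pick a maximizer of each test, and let $\nu$ be the distribution of the maximizer of a uniformly chosen test. Then $\nu(s)\ge S^{-5}$ for every test $s$.

Write $i\preceq j$ if $Y_i(x)\le Y_j(x)$ for all $x$, and let $\mathcal L$ be the lattice of up-sets of $\preceq$. It contains all encodings. Every member other than $\emptyset$ and $V$ contains the constant $1$ and omits the constant $0$, so it is a point of $\{0,1\}^N$.

Fix $l$. Subtract from $q_l$ an affine function supporting its Lovász extension on $[0,1]^N$ at $\nu(Y)$, and call the result $f\ge0$. Setting $f(\emptyset)=f(V)=0$ makes $f$ a submodular function on $\mathcal L$. Every other $U\in\mathcal L$ equals $\bigcup_{i\in U}\bigcap_{j\notin U}Y(x_{ij})$, where $x_{ij}$ is the maximizer picked for the pair $(i,j)$. Submodularity and nonnegativity give $f(U)\le S^5\nu(f\circ Y)$.

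If $\nu(f\circ Y)=0$, then $f$ vanishes on $\mathcal L$ and needs no test. Otherwise scale $f$ so that $\nu(f\circ Y)=1$ and define the test
$$q(U)=\min_{T\in\mathcal L}\big(f(T)+S^5|U\triangle T|\big).$$
This is a partial minimum of a submodular function on a product of lattices, so it is submodular. It agrees with $f$ on $\mathcal L$, takes values in $[0,S^7]$, and has $\Delta_q(\nu)=1$.

Put $\omega'=(S\omega+\nu)/(S+1)$ and $y=\omega'(Y)$. By (2), $\omega'(s)\ge0$ and $\Delta_q(\omega')\ge0$ for all tests. The pair tests give $y_i\le y_j$ whenever $i\preceq j$. So $y$ lies in the unit cube and its level sets lie in $\mathcal L$. Therefore the Lovász extension of each $q_l$ at $y$ is at most $\omega'(q_l\circ Y)$. For any Lagrangian we get $\min L\le\omega'(L\circ Y)\le\omega'(E)$, by (1). ∎

### 3.2 Local encodings

A signed measure $D$ on $\mathcal K^m$ *has level $k$* if its marginal on every set of at most $k$ coordinates is nonnegative. The Sherali–Adams bound $\mathrm{SA}_k(E)$ is the minimum of $D(E)$ over measures of level $k$ and mass $1$.

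Let $E$ be an energy on $m$ nodes. We call these nodes *types*, to distinguish them from the $n$ nodes of the scheme. A *placement* $A$ assigns distinct nodes to the types, and we identify it with the set of these nodes. Put $E_A(x)=E(x_A)$, so that $\min E_A=\min E$. Let $D_A$ be the product of $D$ on $A$ and the uniform distribution on the other nodes. Planting a small instance in this way is the approach of [6].

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $t$ be an integer with $1\le t\le m/3$, and let $E\le1$ be an energy on $m$ nodes with nonnegative potentials of order at most $3t$. Put $\Lambda=(Km)^C$. Consider a scheme of size at most $m^t$ on $n\ge\Lambda$ nodes. Suppose each indicator agrees with a function of at most $n/\Lambda^2$ nodes on all but a $K^{-2\Lambda}$ fraction of the labelings. Then some placement satisfies*
$$R(E_A)\le\mathrm{SA}_{3t}(E)+m^{-t}.$$

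We fix the following parameters until the end of section 3.5:
$$S=m^t,\qquad Q=S^7,\qquad\vartheta=m^{-30},\qquad\zeta=\vartheta^t,\qquad\rho=1/(4t).$$

- $r$ is the least odd integer with $r\ge256\,t\ln m$.
- $h$ is the least integer with $(1+\frac1{4r})^h>1+1/\zeta$.
- $\xi$ is the largest power of $1/2$ not exceeding $\vartheta/m$.
- $p=\rho\xi/K$, $\;p_*=p/(hK)$, and $\kappa=512\,tm^2/(p_*\vartheta)^2$.

Then $\kappa=(Km)^{O(1)}$. Since $m\ge3$, we also have $24r\le S^9$ and hence $24r\zeta Q\le S^{-14}$.

Each type will have its own *pool* of nodes, the pools being disjoint, and placements will pick one node from each pool. A random placement is *spread* if $\Pr[T\subseteq A]\le\kappa^{-|T|}$ for every set of nodes $T$.

**Proposition 1.** *Suppose that $|V|\le S^2$, that every indicator depends on at most $t$ nodes, and that there are at most $m$ types. Nodes outside the pools are allowed. Let $D$ be a signed measure of level $2t$ on the labelings of the types, and let $A$ be spread. Then for every function $s$ from labelings to $[0,1]$ and every normalized $q:2^V\to[0,Q]$,*
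$$\mathbb E_A\,D_A(s)\ge-S^{-14}\|D\|,\qquad\mathbb E_A\,\Delta_q(D_A)\ge-S^{-14}\|D\|.$$

We prove the proposition in sections 3.3–3.5. To deduce the theorem we fix nodes until the placement is spread, as in [7, 12], using Talagrand's duality between spread measures and covers [13].

*Proof of Theorem 1.* Let $n_1=\lceil4Km\kappa/\vartheta\rceil$, and choose $C$ so that $mn_1\le\Lambda$.

*Step 1: restriction.* Choose $m$ disjoint pools of $n_1$ nodes at random, and label all other nodes at random. A fixed set of at most $n/\Lambda^2$ nodes meets the pools in more than $t$ nodes with probability at most $\Lambda^{-t-1}$. An indicator differs from its approximating function on some labeling of the pools with probability at most $K^{-\Lambda}$. By a union bound, some choice makes every indicator a function of at most $t$ pool nodes. Fix this choice.

Every Lagrangian for $E_A$ remains a Lagrangian after this restriction. So it suffices to bound $R$ for the restricted scheme, to which we apply Lemma 1.

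*Step 2: the measure.* Let $D$ attain $\mathrm{SA}_{3t}(E)$. In the Efron–Stein decomposition of its density with respect to the uniform distribution, delete all terms on more than $3t$ coordinates. This preserves the marginals on at most $3t$ coordinates. The term on a remaining set $T$ has $L_1$ norm at most $2^{|T|}$. Thus we may assume $\|D\|\le(2m+1)^{3t}\le S^6$.

Fix a test, and let $\Phi(\omega)$ denote $\omega(s)$ or $\Delta_q(\omega)$ accordingly. We claim that a uniformly random placement satisfies
$$\Pr\big[\Phi(D_A)<-S^{-14}\|D\|\big]\le\zeta. \tag{3}$$
There are at most $2S^5$ tests, so (3) yields a placement for which $D_A$ satisfies (2). Lemma 1 then gives the theorem.

*Step 3: covers.* A *state* is a partial placement $P$ of at most $t$ types together with a labeling $\tau$ of these types. Let $D^\tau$ be $D$ multiplied by the indicator of $\tau$. Call $A\supseteq P$ *bad* for the state if $\Phi(D_A^\tau)<-S^{-14}\|D^\tau\|$.

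Fix the labels of $P$ and view $D^\tau$ as a measure of level $2t$ on the other types. Proposition 1 shows that no spread distribution of $A\setminus P$ is supported on bad placements. If bad placements exist, the minimax theorem therefore gives a distribution $\pi$ on nonempty partial placements of the other types such that
$$\sum_{T\subseteq A\setminus P}\pi(T)\kappa^{|T|}>1\quad\text{for every bad }A.$$
Since $\sum_{j\ge1}\binom mj(2m)^{-j}<1$, every bad $A$ contains a set $T$ with $\pi(T)\ge(2m\kappa)^{-|T|}$. Call such sets *witnesses*. A state has at most $(2m\kappa)^j$ witnesses of size $j$.

*Step 4: branching.* Given $A$, grow a tree from the empty state. If $A$ is bad for the current state, add a witness contained in $A$ and branch on its labels. Otherwise stop.

Suppose a branch reaches $j>t$ nodes. The sizes, labels and witnesses along it can be chosen in at most $2^jK^j(2m\kappa)^j$ ways. For each choice, $A$ contains all the witnesses with probability $n_1^{-j}$. So such a branch exists with probability at most $\sum_{j>t}\vartheta^j\le\zeta$.

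If there is no such branch, the leaves partition $\mathcal K^m$ and $A$ is bad for none of them. Superadditivity gives $\Phi(D_A)\ge-S^{-14}\sum_\tau\|D^\tau\|=-S^{-14}\|D\|$. This proves (3). ∎

### 3.3 Hiding a placement

A spread placement changes the mean of a nonnegative function by at most a constant factor, up to a very small additive error.

**Lemma 2.** *Let the nodes carry independent, identically distributed symbols $z_a$ from a finite alphabet. Let $D$ be a signed measure of level $t$ and mass $\mu$ on assignments of symbols to the types. Suppose it uses only symbols of probability at least $p_*$. If $A$ is spread and $F\ge0$, then*
$$\Big|\mathbb E_A\sum_\sigma D(\sigma)\,\mathbb E[F\mid z_A=\sigma]-\mu\,\mathbb EF\Big|\le\frac\mu2\,\mathbb EF+2\zeta\|D\|\max F.$$

*Proof.* Let $f=\sum_Tf_T$ be the Efron–Stein decomposition of the density of $D$ with respect to the product law of the symbols. Then $f_\emptyset=\mu$, and $f_T$ has mean zero in each coordinate of $T$. By inclusion–exclusion, $|f_T|\le(2/p_*)^{|T|}b_T$, where $b_T=\mu$ for $|T|\le t$ and $b_T=\|D\|$ otherwise.

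Put $Z_T(z)=\mathbb E_Af_T(z_A)$. The quantity to be bounded is $|\mathbb E[F\sum_{T\ne\emptyset}Z_T]|$.

Let $k=2t$, and expand $\mathbb EZ_T^k$ using $k$ independent placements. A term vanishes if some node in a pool of $T$ is used exactly once. Otherwise the number $X$ of uses of previously used nodes in these pools is at least $k|T|/2$.

If a set $W$ has at most $k$ nodes in each pool of $T$ and no other nodes, then spreadness gives
$$\mathbb E(\kappa/k)^{|A\cap W|}\le\sum_{U\subseteq W}(\kappa/k)^{|U|}\Pr[U\subseteq A]\le2^{|T|}.$$
Revealing the placements one at a time, we get $\mathbb E(\kappa/k)^X\le2^{k|T|}$. Markov's inequality now yields
$$\|Z_T\|_k\le b_T\Big(\frac4{p_*}\sqrt{k/\kappa}\Big)^{|T|}=b_T\Big(\frac\vartheta{4m}\Big)^{|T|}.$$

The terms with $|T|>t$ contribute at most $\zeta\|D\|\max F$. The sum $Z$ of the other terms has $\|Z\|_k\le\mu\vartheta/2$. If $\mu=0$ then $Z=0$. Otherwise use $|Z|\le\mu/2+(\mu/2)^{1-k}Z^k$ to get $\mathbb E[F|Z|]\le\frac\mu2\mathbb EF+\mu\zeta\max F$. Since $\mu\le\|D\|$, the lemma follows. ∎

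Taking the labels as symbols gives the first inequality of Proposition 1.

### 3.4 Uncrossing

Let $B$ be an ordered set of nodes, and let $v:\mathcal K^B\to[0,1]^V$ be a map each of whose coordinates depends on at most $t$ nodes. Let $g$ be normalized with $0\le g\le2Q$, and put $\beta=\mathbb E_x\hat g(v(x))$ for uniform $x$.

A *word* assigns a letter to each node $a\in B$. Given a labeling $\sigma$ of the types, the letter specifies a lower and an upper operation that eliminate the variable $x_a$:

| Letter | Lower operation | Upper operation |
|---|---|---|
| value $k$ | set $x_a=k$ | the same |
| copy with shift $k$ | set $x_a=\sigma_b+k \bmod K$ | the same |
| max | maximize over $x_a$ | the same |
| min | minimize over $x_a$ | the same |
| blank | minimize over $x_a$ | maximize over $x_a$ |

Here $b$ is the type whose pool contains $a$. Outside the pools, a copy is read as a blank.

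Apply the lower operations to each coordinate of $v$, in the fixed order of $B$, and then integrate over $\sigma$ with respect to $D$. Call the resulting vector $\mathrm{lo}$. Define $\mathrm{hi}$ in the same way from the upper operations, and set
$$G_D(\text{word})=\min\{\hat g(w):\mathrm{lo}\le w\le\mathrm{hi}\}.$$

All operations are monotone, and each coordinate involves at most $t$ types. So if $D$ has level $t$, replacing operations by larger ones can only increase the integrated vector. In particular, the box is nonempty, and $0\le G_D\le4Q\|D\|$ by (F1).

The *standard law* of a letter is a uniform value with probability $1-\rho$, a copy with a uniform shift with probability $p$, and a blank with probability $\rho-p$.

**Lemma 3.** *If $D$ has level $2t$ and mass $\mu$, and the letters are independent with the standard law, then*
$$\mathbb E\,G_D\le\mu\beta+4\zeta Q\|D\|.$$

*Proof.* Call a law of a letter *balanced* if it has no copies, the values are equally likely, and
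$$\Pr[\max]=\Pr[\min],\qquad\Pr[\text{blank}]\ge(K-2)\Pr[\max].$$
Suppose the letters are independent, the nodes in $i$ of the pools have the standard law, and all other nodes have balanced laws. We prove by induction on $i$ that every $D$ of level $t+j$ and mass $\mu$ satisfies
$$\mathbb E\,G_D\le\mu\beta+4Q\|D\|\binom ij\xi^j. \tag{4}$$
The lemma is the case $j=t$, because $\binom mt\xi^t\le\zeta$. For $j=0$, (4) follows from $G_D\le4Q\|D\|$, so assume $j\ge1$.

*The case $i=0$.* Nothing depends on $\sigma$, so integration multiplies the vectors by $\mu$. Replace each blank at random by a uniform value or by one of the $K-2$ intermediate order statistics over $x_a$. Since the law is balanced, we can do this so that all $K$ order statistics are equally likely. The resulting vector lies in the box.

Consider the outermost operation. By (F2), replacing a uniform order statistic there by a uniform value does not decrease the expectation of $\hat g$. Once that variable is set to a value, the next operation is outermost. Repeating this turns the word into a uniform labeling, so $\mathbb EG_D\le\mu\beta$.

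*The induction step.* Choose a type $b$ whose pool has the standard law. Let $\Psi(p')$ be $\mathbb EG_D$ when the probabilities of a copy and a blank in this pool are changed to $p'$ and $\rho-p'$.

Suppose $2p'\le\rho/K$. Sample a word with copy probability $2p'$, and split the copies in this pool into sets $P$ and $P'$ by fair coins. Denote by $(\cdot,\cdot)$ the word obtained by putting the indicated letters on $P$ and $P'$. Let $w$ be a minimizer for $(\text{copy},\text{copy})$ and $w'$ a minimizer for $(\max,\min)$. By monotonicity,
$$\mathrm{lo}(\text{blank},\text{copy})\le w\le w\vee w'\le\mathrm{hi}(\text{blank},\text{copy}),$$
$$\mathrm{lo}(\text{copy},\text{blank})\le w\wedge w'\le w\le\mathrm{hi}(\text{copy},\text{blank}).$$
Both words in these displays have the law with copy probability $p'$. Thus (F2) gives
$$\Psi(p')\le\tfrac12\Psi(2p')+\tfrac12\,\mathbb E\,G_D(\max,\min). \tag{5}$$
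In the last term the pool of $b$ has a balanced law, so (4) applies to it with $(i-1,j)$. Iterating (5) from $p$ up to $p/\xi=\rho/K$, we obtain
$$\Psi(p)\le(1-\xi)\Big(\mu\beta+4Q\|D\|\binom{i-1}j\xi^j\Big)+\xi\,\Psi(\rho/K).$$

To bound the last term, write $D=\sum_kD_k$ with $D_k=D\cdot[\sigma_b=k]$. Boxes add and $\hat g$ is subadditive, so $G_D\le\sum_kG_{D_k}$. Each $D_k$ has level $t+j-1$. Under $D_k$, a copy of $b$ with a uniform shift acts as a uniform value, so the pool of $b$ is again balanced. Summing (4) for $(i-1,j-1)$ over $k$ gives
$$\Psi(\rho/K)\le\mu\beta+4Q\|D\|\binom{i-1}{j-1}\xi^{j-1}.$$
Pascal's identity completes the induction. ∎

### 3.5 Jensen's inequality

We now prove the second inequality of Proposition 1. Let $\mu$ be the mass of $D$. We first reveal some labels at random, so that revealing a few more has little effect. This pigeonhole idea comes from correlation rounding [14].

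*Step 1: choosing how much to reveal.* Hide each node with probability $j/h$ and give the other nodes uniform labels. Let $\Gamma_j$ be the expected Jensen gap of the uniform distribution on the completions. Then $\Gamma_0=0$ and $0\le\Gamma_j\le Q$. By the choice of $h$, some $j<h$ satisfies
$$\Gamma_{j+1}+\zeta Q\le\Big(1+\frac1{4r}\Big)(\Gamma_j+\zeta Q). \tag{6}$$
Put $\Gamma=\Gamma_{j+1}$.

Independently, make each node *hidden* with probability $j/h$, *free* with probability $1/h$, and *revealed* with a uniform label otherwise. Let $z$ record these choices, and let $B$ be the set of free nodes. For $x\in\mathcal K^B$ define $v(x)=\mathbb E[Y\mid z,x]$, where the hidden labels are uniform.

Apply (F3) to $q$ at the vector $\mathbb E_xv(x)$. This gives a function $g$ that depends only on $z$. Put
$$H(z,x)=\mathbb E[g(Y)\mid z,x]\in[0,2Q],\qquad\beta(z)=\mathbb E_x\hat g(v(x)).$$
The Jensen gap with the free nodes hidden is $\mathbb E_xH(z,x)$. With the free nodes labeled by $x$, it is $H(z,x)-\hat g(v(x))$. Hence
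$$\mathbb EH=\Gamma,\qquad0\le\mathbb E\beta=\Gamma_{j+1}-\Gamma_j\le\frac\Gamma{4r}+\zeta Q, \tag{7}$$
where the last step uses (6).

*Step 2: planting.* Let $\mathbb E^*$ denote expectation in the following experiment. Draw $A$, draw $z$ conditioned on all nodes of $A$ being free, and draw uniform labels $x$ on $B\setminus A$. Write $(x,\sigma)$ for the labeling of $B$ that equals $\sigma$ on $A$, and put $y=\sum_\sigma D(\sigma)v(x,\sigma)$. Superadditivity gives
$$\mathbb E_A\Delta_q(D_A)\ge\mathbb E^*\sum_\sigma D(\sigma)H(z,(x,\sigma))-\mathbb E^*\hat g(y). \tag{8}$$

Abbreviate $\eta=\zeta Q\|D\|$. Apply Lemma 2 to $H$, with symbols that record $z$ and the labels of the free nodes. The planted symbols have probability $1/(hK)\ge p_*$. So the first term on the right of (8) is at least $\mu\Gamma/2-4\eta$.

*Step 3: recovering $y$ from words.* Given $(A,z,x)$, draw $r$ independent words on $B$ as follows. The nodes of $A$ get copies with shift $0$. Any other node $a$ gets the value $x_a$ with probability $1-\rho$, a copy with a uniform shift with probability $p$, and a blank otherwise. Let $w^1,\dots,w^r$ be minimizers in the definition of $G_D$ for these words.

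Fix a coordinate $i$. With probability at least $1-t\rho=3/4$, all nodes outside $A$ on which $v_i$ depends get values in a given word. In that case $\mathrm{lo}_i=\mathrm{hi}_i=y_i$. By Hoeffding's inequality, $y$ is the coordinate-wise median of $w^1,\dots,w^r$, except with probability $|V|e^{-r/8}\le\zeta$. By (F1) and (F2),
$$\mathbb E^*\hat g(y)\le r\,\mathbb E^*G_D+4\eta.$$

*Step 4: removing the planting.* Each of the words is a standard word conditioned on having copies with shift $0$ on $A$. Apply Lemma 2 to the function $G_D$, with symbols that record $z$ and the letters of the free nodes. Use the point mass on the symbol "free, copy with shift $0$", whose probability is $p_*$. Together with Lemma 3 and (7), this gives
$$\mathbb E^*G_D\le\tfrac32(\mu\,\mathbb E\beta+4\eta)+8\eta\le\frac{3\mu\Gamma}{8r}+16\eta.$$
Substituting into (8),
$$\mathbb E_A\Delta_q(D_A)\ge\mu\Gamma/8-(16r+8)\eta\ge-S^{-14}\|D\|.$$
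This proves Proposition 1 and completes the proof of Theorem 1. ∎

### 3.6 General case

We now allow arbitrary indicators, such as majorities or parities of all nodes. For $x\in\{\pm1\}^n$ and independent uniform signs $J_{ab}$, consider the spin glass energy
$$E_J(x)=-\binom n2^{-1}\sum_{a<b}J_{ab}x_ax_b.$$
With high probability the symmetric matrix $J$ has spectral norm $O(\sqrt n)$. An eigenvalue computation then certifies $\min E_J\ge-O(n^{-1/2})$.

**Theorem 2.** *There are constants $c,S_0>0$ such that, for $S\ge S_0$, every scheme of size at most $S$ satisfies*
$$R(E_J)\le-c/(\log S)^5$$
*with probability at least $1-1/S$.*

For example, schemes of size $\exp(n^{1/20})$ are off by a factor of $\Omega(n^{1/4})$.

In this subsection put $t=\log_2S$, $\zeta=S^{-20}$ and $\theta=c_0t^{-3}$, where $c_0$ is a small absolute constant. Assume $|V|\le S^2$, and let $g$ be normalized with $0\le g\le2S^7$. The next lemma combines Razborov's argument on submodular complexity measures [15] with a use of slices in the spirit of Berkowitz [16].

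**Lemma 4.** *Let $Y_1,\dots,Y_k\subseteq V$, and let $Z$ be the sum of their indicator vectors. Every set $U$ in the Boolean algebra they generate satisfies $\hat g(Z+1_U)\le O(t)\sum_jg(Y_j)$.*

*Proof.* By (F2), the function $f(U)=\hat g(Z+1_U)$ is submodular and nonnegative. Put $b=2\sum_jg(Y_j)$, so that $f(\emptyset),f(V)\le b$.

Let $Z_T$ be the sum over a subfamily $T$, and let $P$ be the set on which $Z_T$ is odd. Then
$$Z+1_P=(Z-Z_T)+2\lceil Z_T/2\rceil,\qquad Z+1_{\bar P}=(Z-Z_T)+2\lfloor Z_T/2\rfloor+1.$$
The vectors $\lceil Z_T/2\rceil$ and $\lfloor Z_T/2\rfloor$ each keep every other level set of $Z_T$. Hence $f(P),f(\bar P)\le b$. A random $T$ separates two given atoms with probability $1/2$. So the algebra is generated by $O(t)$ such parity sets $P_1,P_2,\dots$.

Let $X$ and $X'$ be independent uniform members of the algebra generated by $P_1,\dots,P_{j-1}$. With $P=P_j$, the set
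$$X''=(X\cap P)\cup(X'\cap\bar P)=(X\cup\bar P)\cap(X'\cup P)$$
is a uniform member of the next algebra. Applying submodularity to both expressions gives
$$2\,\mathbb Ef(X'')\le\mathbb E\big[f(X\cap P)+f(X\cup P)+f(X\cap\bar P)+f(X\cup\bar P)\big]\le2\,\mathbb Ef(X)+2b.$$
Thus a uniform member $X$ of the whole algebra has $\mathbb Ef(X)=O(t)b$. Finally, put $W=X\triangle U$. Then $U=(X\cap\bar W)\cup(\bar X\cap W)$, and each of these four sets is uniform. So $f(U)\le4\,\mathbb Ef(X)$. ∎

**Lemma 5.** *Let $Y$ be a random subset of $V$ with mean vector $\ell$, and suppose $\hat g(\ell)=0$. Let $d(i,j)$ be the probability that $Y$ separates $i$ and $j$. If $|e_i-e_j|\le\theta(d(i,j)+\zeta)$ for all $i,j$, then*
$$\hat g(\ell+e)\le\tfrac12\,\mathbb Eg(Y)+O(\zeta S^7).$$

*Proof.* By (F1) we may assume that some coordinate of $e$ is zero. Draw independent copies $Y_1,Y_2,\dots$ of $Y$. For $0\le l\le l_1=\lceil20t\rceil$, let $Z_l$ be the sum of the first $2^l$ copies, and consider the atoms of the algebra they generate. Call the sample *good* if, for every such $l$, these atoms have $d$-diameter at most $30t\,2^{-l}$. It fails to be good with probability at most $(l_1+1)S^4\exp(-30t)\le\zeta$.

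Obtain $e^l$ from $e$ by replacing its values on each level-$l$ atom by its value at one point of that atom. Put $e^{-1}=0$. For a good sample,
$$\|e^l-e^{l-1}\|_\infty\le b_l:=90\,\theta t\,2^{-l},\qquad\|e-e^{l_1}\|_\infty\le\zeta.$$
Up to a constant vector, $e^l-e^{l-1}$ is then $2b_l$ times an average of indicator vectors of unions of level-$l$ atoms. Put
$$w=\sum_l2b_lZ_l+[\text{good}]\,e^{l_1}.$$
Lemma 4 and (F1) give
$$\hat g(\mathbb Ew)\le\mathbb E\hat g(w)\le\sum_l2b_l2^l\cdot O(t)\,\mathbb Eg(Y)=O(\theta t^3)\,\mathbb Eg(Y).$$
The vector $\mathbb Ew$ is within $2\zeta$ of $\alpha\ell+e$ in the maximum norm, where $\alpha=\sum_l2b_l2^l=O(\theta t^2)$. For small $c_0$ we have $\alpha\le1$, and the factor $O(\theta t^3)$ is at most $1/2$. Adding $(1-\alpha)\ell$ does not increase $\hat g$, and (F1) bounds the remaining error. ∎

*Proof of Theorem 2.* Put $W(x)=\sum_{a<b}J_{ab}x_ax_b$. Let $\omega$ have density $1+\lambda W$ with respect to the uniform distribution, where $\lambda=c_1t^{-5}$. Then $\omega$ has mass $1$ and $\omega(E_J)=-\lambda$.

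Fix a function $F:\{\pm1\}^n\to[0,1]$ with mean $\mu$. The level-2 inequality [17, section 9.5] states that its Fourier coefficients of degree two have Euclidean norm $O(\mu\log(2/\mu))$. This is $O(t(\mu+\zeta))$. By Hoeffding's inequality over $J$, for small $c_1$ we have
$$|\omega(F)-\mu|\le\theta(\mu+\zeta) \tag{9}$$
with probability at least $1-S^{-7}$.

Take the tests of Lemma 1, and let $\ell=\mathbb E_xY(x)$. For each test $q$, let $g$ be given by (F3) at $\ell$. With probability at least $1-1/S$, inequality (9) holds simultaneously for all tests $s$, all functions $|Y_i-Y_j|$, and all functions $g(Y)/(2S^7)$.

In this event $\omega(s)\ge-\zeta$ for every test $s$. The vector $e=\omega(Y)-\ell$ satisfies
$$e_i-e_j=\lambda\,\mathbb E_x\big[W\cdot\big([i\in Y,j\notin Y]-[j\in Y,i\notin Y]\big)\big].$$
The two indicators here are tests or vanish identically. Decrease $c_1$ so that (9) holds with $\theta/2$ in place of $\theta$. Then $|e_i-e_j|\le\theta(d(i,j)+\zeta)$, and Lemma 5 gives
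$$\Delta_q(\omega)=\omega(g\circ Y)-\hat g(\ell+e)\ge(\tfrac12-\theta)\,\mathbb Eg(Y)-O(\zeta S^7)\ge-S^{-6}.$$
By Lemma 1, $R(E_J)\le(1-S\lambda)/(S+1)\le-\lambda/2$. ∎

## 4 Specific energies

We combine Theorem 1 with known Sherali–Adams gaps. The potential $[x_a=x_b]$ on two labels is a permuted $\mathcal P^n$ Potts potential in the sense of [2], up to an additive constant. A parity potential $[x_a\oplus x_b\oplus x_c\ne k]$ encourages four patterns.

**Corollary 1.** *For all $\gamma,\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for infinitely many $n$. For every $\gamma$-local scheme of size at most $\exp(n^\delta)$ on $n$ binary nodes, there is an average $E$ of potentials $[x_a=x_b]$ with*
$$\min E\ge\tfrac12-\varepsilon,\qquad R(E)\le\varepsilon.$$
*The same holds for averages of parity potentials.*

*Proof.* For some $\alpha\in(0,1)$ and arbitrarily large $m$, there are such energies on $m$ nodes with $\min E\ge\frac12-\varepsilon$ and $\mathrm{SA}_{m^\alpha}(E)\le\varepsilon/2$. This is proved in [18] for the first family and in [19, 20] for the second. Apply Theorem 1 with $t=\lfloor m^\alpha/3\rfloor$ and $n=\lceil(2m)^{2C/\gamma}\rceil$. Then $n^\gamma\ge\Lambda^2$, so $\gamma$-locality implies the hypothesis on the indicators. Also $m^t\ge\exp(n^\delta)$ for a suitable $\delta$. ∎

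A random labeling has expected energy $1/2$, and $0$ is always a lower bound. So in the worst case these schemes certify almost nothing.

For a predicate $f:\mathcal K^k\to\{0,1\}$, call an average of potentials $1-f(x_c+d)$ an *$f$-energy*. Here the shifts $d$ are arbitrary and addition is modulo $K$.

**Corollary 2.** *Let $E_0$ be an $f$-energy and $\gamma,\varepsilon\in(0,1)$. There is $\delta>0$ such that, for infinitely many $n$, every $\gamma$-local scheme of size at most $n^{\delta\log n/\log\log n}$ has an $f$-energy $E$ with*
$$\min E\ge\min E_0-\varepsilon,\qquad R(E)\le\mathrm{CWD}(E_0)+\varepsilon.$$

*Proof.* The CWD bound is the value of the basic LP. By [21, Theorem 1.1], its gap on $E_0$ persists, up to $\varepsilon/2$, for $\Omega(\log m/\log\log m)$ Sherali–Adams levels on $f$-energies with arbitrarily large numbers $m$ of nodes. Apply Theorem 1 with $n=\lceil(Km)^{2C/\gamma}\rceil$. ∎

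## 5 Conclusion

The comparison with CWD in [2] concerns one encoding and one submodular extension. We have shown that, in the worst case, the limitation persists for all local encodings, arbitrary submodular functions and arbitrary extra constraints. Improving the gap for the simplest pattern-based energies requires size $\exp(n^\delta)$. On random spin glasses, a single eigenvalue computation gives a much tighter bound than every submodular relaxation of that size, whatever its encoding.

Two restrictions remain. We have not proved the constant gap of Corollary 1 for non-local encodings, because locality is needed in Lemma 3 and in the median step of section 3.5. Theorem 1 also concerns schemes fixed for all energies on $n$ nodes, so it does not rule out better schemes designed for one particular sparse hypergraph.

## A counter-example to instance-wise simulation

Theorem 1 compares worst cases. On a given energy, a small scheme can be stronger than many Sherali–Adams levels. The example adapts the span program for linear systems used in [22].

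Take an indicator $y_e$ for each equation $e$ of the form $x_a\oplus x_b\oplus x_c=k$, equal to $1$ when $x$ satisfies $e$. Let $q(y)$ be the rank over $\mathbb F_2$ of the augmented matrix of the equations selected by $y$. This function is submodular. The equations satisfied by a labeling are consistent, so $s(x)=n-q(Y(x))$ is a valid slack function. The scheme has size $O(n^3)$, and each indicator depends on three nodes.

Let $I$ be a system of augmented rank $n+1$, and let $E$ count its violated equations. Then
$$L(y)=\sum_{e\in I}(1-y_e)+q(y)-n$$
is a Lagrangian for $E$. Choose $n+1$ linearly independent equations in $I$. If $y$ selects $j$ of them, the sum is at least $n+1-j$ and $q(y)\ge j$. Hence $R(E)\ge1$.

For a large constant $C'$, a random system of $C'n\log n$ equations has augmented rank $n+1$ with high probability, by a union bound over the possible kernel vectors. For such a system, $n^{\Omega(1)}$ levels of the Lasserre hierarchy, and hence of the Sherali–Adams hierarchy, give the bound $0$ with high probability [20].
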